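# A Logarithmic Test-Time Scaling Law for Chain-of-Thought with Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvable models of chain-of-thought (CoT) in in-context linear regression use linear attention. They predict that a well-pretrained model improves exponentially with reasoning depth once the context length $L$ exceeds the dimension $D$. We ask what becomes of this law when the attention head is a softmax head. For the weight-prediction model of Takanami and Pehlevan with $L/D\to\alpha$, we compute the limiting error of an isotropic head at every depth, and find that both the threshold and the rate change. The threshold moves to $\alpha=2$. Below it the error never falls under $1-\alpha/2$, and every isotropic head overthinks. Above it, the smallest error that a tuned isotropic head can reach by depth $t$ and keep until depth $2t$ is $(1+o(1))\,r(\alpha)^2/(2\log t)$, with $r(\alpha)$ explicit. The proof rests on a dichotomy: the dynamics has a finite limit exactly as long as its response function stays nonnegative.

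## 1 Introduction

Chain-of-thought lets a model trade inference-time computation for accuracy [1], and a test-time scaling law gives the rate of this trade. In-context weight prediction for linear regression is a setting where such laws can be computed [2, 3, 4]. One attention layer reads $L$ labeled examples in $\mathbb R^D$ and repeatedly appends a new estimate of the regression weight.

Takanami and Pehlevan [4] analyzed this model for linear attention with $L/D\to\alpha$. With unlimited pretraining, the error decays exponentially in depth for every $\alpha>1$, and overthinking is caused by a shortage of pretraining tasks. They also trained a single softmax head at $D=50$. It showed similar regimes but improved more slowly, and they suggested that the normalization limits the size of each update.

We ask what the scaling law of this softmax head is, and whether tuning can recover the linear one. It cannot. Softmax weights are positive, so the head can add more of an example to its estimate but can never subtract any. The weights also stay positive when all residuals vanish, so the correct answer is not a fixed point. Sharper attention reduces the resulting bias, but forces exponentially smaller steps.

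We prove the following.

- **Exact dynamics.** A scalar recursion gives the limiting error until its response function first turns negative. Attention then collapses, and the limiting error is infinite at all later depths (Section 4).
- **A doubled context threshold.** For $\alpha<2$ the error is at least $1-\alpha/2$ whatever the attention scores are. Overthinking occurs even with unlimited pretraining (Section 5.1).
- **A floor that pretraining cannot remove.** For $\alpha>2$ the fixed point has error $r(\alpha)^2/\beta^2$ at inverse temperature $\beta$. For every value matrix, substantial progress within $t$ steps requires $\beta^2\le 2\log t+O(1)$ (Section 5.2).
- **A sharp logarithmic law.** For $\alpha>2$ the optimal sustained error is asymptotic to $r(\alpha)^2/(2\log t)$ (Section 5.3).

## 2 Related Works

**Solvable models of CoT.** Huang, Wang and Lee [2] showed that linear attention with CoT learns multi-step gradient descent, and Javanmard, Mirzasoleiman and Mirrokni [3] studied the role of the training distribution. Phase diagrams in the proportional limit were obtained in [4] and, under CoT supervision, in [5]. Both treat softmax only experimentally. The quadratic error growth found in [5] comes from directions left unlearned in pretraining, whereas ours persists with unlimited pretraining.

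**Softmax attention in in-context regression.** Von Oswald et al. [6] observed that softmax adds an offset to the gradient step and that a second head can cancel it. Chen et al. [7] and He et al. [8] analyzed one forward pass, including its optimal temperature. Xu and Fang [9] showed that stacked softmax layers perform population gradient descent in the long-context limit, where the effects studied here vanish. We know of no earlier depth scaling law for a softmax head with $L$ proportional to $D$.

**High-dimensional tools.** The value $\alpha=2$ is Cover's threshold [10], and the drift constant below it is Gardner's margin [11]. Our cone bound uses the degrees-of-freedom argument of Meyer and Woodroofe [12]. The equations for $r(\alpha)$ are those of El Karoui et al. [13] for an exponential loss. Our recursion has the form of dynamical mean-field theory [14, 15], and we derive it by Gaussian conditioning [16, 17]. Those works impose Lipschitz-type conditions that the exponential violates. Theorem 1 shows that the conclusion itself can then fail, and determines when.

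## 3 Model

**Data and prompt.** We use the test task of [4]. The weight $w\sim\mathcal N(0,I_D)$ and the inputs $x_l\sim\mathcal N(0,I_D/D)$ are independent, $y_l=w^\top x_l$, and $X=[x_1,\dots,x_L]$. Tokens have blocks of sizes $(D,1,D,1)$. Example tokens are $(x_l,y_l,0,0)$ and estimate tokens are $(0,0,\hat w_k,1)$. Unless stated otherwise, $\hat w_0=0$.

**Architecture.** As in the softmax experiments of [4], the last token $z$ attends to every other token $z_j$, with softmax weights proportional to $\exp(z_j^\top Wz)$. The weighted mean of the values $Vz_j$ is added to $z$. The third block of the result is the next estimate. The parameters are independent of the test task.

**Simplified parameterization.** We keep the three nonzero blocks of [4]:
$$W_{13}=\beta I,\qquad W_{24}=-\beta,\qquad V_{31}=-DA .$$
For linear attention, the scale $\beta>0$ can be absorbed into $A$. Here it is an inverse temperature. With $q_t=\beta(\hat w_t-w)$ and scores $s_t=X^\top q_t$, the chain is
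$$\hat w_{t+1}=\hat w_t-DAXp_t,\qquad p_{t,l}=\frac{e^{s_{t,l}}}{t+\sum_j e^{s_{t,j}}}. \tag{1}$$
The term $t$ in the denominator comes from the earlier estimate tokens.

A head is *isotropic* if $A=\eta I$ with $\eta>0$. We then write $h=\eta\beta$. By rotation invariance, minimizing the one-step population risk over $A$ gives a multiple of the identity, so this is the case of unlimited pretraining.

**Evaluation and high-dimensional limit.** Write $|v|^2=\|v\|^2/D$. We take $L=\lfloor\alpha D\rfloor$ and let $D\to\infty$ with $\beta,\eta,t$ fixed. For an isotropic head, the generalization error is
$$\mathcal E_t=\lim_{D\to\infty}\mathbb E|\hat w_t-w|^2\in[0,\infty].$$
Throughout, $Z$ is a standard Gaussian variable.

## 4 Precise characterization of softmax CoT dynamics

We describe one coordinate of $q_k$ by a scalar $Q_k$, one score by $S_k$, and one entry of $u_k=hDp_k$ by $U_k$. Let $\omega\sim\mathcal N(0,1)$, and let $(\zeta_k)$ and $(\xi_k)$ be centered Gaussian sequences. The three are independent, and
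$$\mathbb E\zeta_j\zeta_k=\mathbb EQ_jQ_k,\qquad \mathbb E\xi_j\xi_k=\alpha\,\mathbb EU_jU_k .$$
Starting from $Q_0=\beta\omega$ and $a_0=0$, set
$$S_k=\zeta_k-a_k,\qquad f_k=\log\mathbb Ee^{S_k},\qquad U_k=\frac h\alpha e^{S_k-f_k},\qquad N_{kj}=-\alpha\,\mathbb E\,\partial_jU_k, \tag{2}$$
$$Q_{k+1}=(1-h)Q_k+\sum_{j<k}N_{kj}Q_j-\xi_k,\qquad a_{k+1}=(1-h)a_k+\sum_{j<k}N_{kj}a_j+U_k . \tag{3}$$
Here $U_k$ is a function of $\zeta_0,\dots,\zeta_k$, and $\partial_j=\partial/\partial\zeta_j$.

Unrolling (3) gives
$$Q_k=m_k\omega-\sum_{j<k}R_{kj}\xi_j,\qquad a_k=\sum_{j<k}R_{kj}U_j, \tag{4}$$
where $m_k$ is deterministic and the *response function* satisfies
$$R_{j+1,j}=1,\qquad R_{k+1,j}=(1-h)R_{kj}+\sum_{j<i<k}N_{ki}R_{ij}. \tag{5}$$
The *collapse time* $t_c\le\infty$ is the first $k$ such that $R_{kj}<0$ for some $j$. We stop the recursion once $Q_{t_c}$ and $S_{t_c}$ are defined.

**Theorem 1.** *For every $\alpha>0$ and every isotropic head,*
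$$\mathcal E_t=\begin{cases}\mathbb EQ_t^2/\beta^2,& t\le t_c,\\ \infty,& t>t_c.\end{cases}$$
*Moreover, $\mathcal E_t\ge b_t/\beta^2$, where $b_0=\beta^2$ and $b_{k+1}=(h^2/\alpha)(e^{b_k}-1)$.*

The proof is in Appendix B.

The theorem exhibits two kinds of overthinking that linear attention does not have. The first is collapse. Attending to an example lowers its score, and $R_{kj}$ measures how much of this effect remains later. If the sign reverses, a few examples that were once heavily attended capture all the attention. For instance $R_{20}=1-h$, so $h>1$ gives $\mathcal E_3=\infty$. The second occurs when $h^2(e^{\beta^2}-1)>\alpha\beta^2$, in which case $b_t$ grows as a tower of exponentials.

At depth one,
$$\mathcal E_1=(1-h)^2+\frac{h^2e^{\beta^2}}{\alpha\beta^2}.$$
One-step training therefore selects $\beta=1$, the same score scale as in one-pass label prediction [7, 8].

## 5 Phase transition of the softmax scaling law

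### 5.1 Drift regime

The first part of the next theorem does not need the simplified parameterization.

**Theorem 2.** *(i) Let $W$ be arbitrary, let $V$ be any matrix with $V_{33}=0$, and let $\hat w_0$ be independent of the test task. For all $D$ and $L$,*
$$\mathbb E\inf_t|\hat w_t-w|^2\ge 1-\frac{L+6}{2D}.$$

*(ii) Let $\alpha<2$, and let $\kappa>0$ solve $\alpha\,\mathbb E(\kappa-Z)_+^2=1$. Every isotropic head satisfies $\mathcal E_t\ge(\eta\kappa t-1)_+^2$.*

The proof is in Appendix C.

The information in the prompt allows an error of $(1-\alpha)_+$. Part (i) says that a softmax head uses at most half of its context, even with an oracle stopping rule. The condition $V_{33}=0$ holds at every minimizer of the regularized objective in the experiments of [4], because no estimate token is visible to the query during their training.

Part (ii) has a geometric cause. For $\alpha<2$ the inputs lie in a common half-space with high probability, so all updates share a direction.

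### 5.2 Saturation regime

For $\rho>0$, let $a_\rho=a_\rho(Z)>0$ solve $a_\rho e^{a_\rho}=\mu e^{\rho Z}$, where $\mu>0$ is the unique constant for which $\alpha\,\mathbb Ea_\rho^2=\rho^2$. Define
$$\Phi(\rho)=\log\mathbb Ee^{\rho Z-a_\rho},\qquad \Phi(0)=0 .$$

**Theorem 3.** *Let $\alpha>2$. Then $\Phi$ has a unique minimizer $r=r(\alpha)>0$, and*
$$\alpha\,\mathbb E\frac{a_r}{1+a_r}=1,\qquad r^2\ge\frac{\alpha^2}{(\alpha-1)^3}.$$
*Fix $\beta>0$, and let $A=A_D$ be any matrices independent of the test task.*

*(i) If $A$ is invertible, then with probability tending to one the update (1) has a unique fixed point $\hat w_*$. It does not depend on $A$, and $|\hat w_*-w|^2\to r^2/\beta^2$ in probability.*

*(ii) If $\limsup_D\mathbb P(|\hat w_t-w|^2\le1/4)>0$ for some $t\ge1$, then $\beta^2\le2\log t+C(\alpha)$.*

The proof is in Appendix D.

Least squares with label noise of variance $\sigma^2$ has error $\sigma^2/(\alpha-1)$. On noiseless labels, the softmax fixed point is therefore worse than least squares with noise variance $1/\beta^2$.

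Since $A$ is arbitrary, the theorem covers every amount and method of pretraining. A head that reaches error $1/4$ within $t$ steps has fixed-point error at least $r^2/(2\log t+C)$.

### 5.3 Logarithmic scaling regime

We now tune the head for the available depth. With infima over $\beta,\eta>0$, define
$$\mathcal E_t^{\rm opt}=\inf\{\mathcal E_t:\ \mathcal E_{t+1}<\infty\},\qquad \mathcal E_t^{\rm hold}=\inf\ \max_{t\le k\le2t}\mathcal E_k .$$
The first allows a precisely timed stop, provided that the error is still finite one step later. The second requires the chain to keep its accuracy.

**Theorem 4.** *Let $\alpha>2$. There is $c(\alpha)>0$ such that, as $t\to\infty$,*
$$\frac{c(\alpha)}{\log t}\ \le\ \mathcal E_t^{\rm opt}\ \le\ \mathcal E_t^{\rm hold}=\bigl(1+o(1)\bigr)\frac{r(\alpha)^2}{2\log t}.$$

The proof is in Appendix E.

Linear attention reaches error $\epsilon$ in $O(\log(1/\epsilon))$ steps [4, Theorem 1]. An optimally tuned isotropic softmax head needs $\exp\bigl((r^2/2+o(1))/\epsilon\bigr)$ steps to reach and keep it.

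The law has a simple reading. A floor of $\epsilon$ requires $\beta^2\approx r^2/\epsilon$. At this temperature, the first step attends to an effective fraction $e^{-\beta^2}$ of the examples, and its noise has size $he^{\beta^2/2}$. Stability then requires $h\lesssim e^{-\beta^2/2}$, and the chain needs about $1/h$ steps.

The main difficulty is to show that no later step imposes a stronger restriction. By Theorem 1, one negative response coefficient during these exponentially many steps would make the error infinite. We prove that none occurs.

## 6 Conclusion

Replacing linear attention by one softmax head doubles the context threshold of CoT and turns exponential improvement into logarithmic improvement. It also produces overthinking that more pretraining cannot cure. The regimes of [4] thus depend on the attention nonlinearity as well as on the data.

**Limitations.** Our results concern one head that takes no values from earlier estimates. Centered values or a second head [6] can make $w$ a fixed point. Theorem 4 assumes an isotropic head, and its constant is determined only for $\mathcal E^{\rm hold}_t$. We take $D\to\infty$ before $t\to\infty$ and report no experiments, so we do not claim that the logarithm is visible at $D=50$.

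# Appendix

We write "w.h.p." for "with probability tending to one as $D\to\infty$". For a scalar random variable, $\|\cdot\|$ is the $L^2$ norm. From (1),
$$\hat w_t=-AX\nu_t,\qquad \nu_t=D\sum_{k<t}p_k\ge0,\qquad \|\nu_t\|_1\le Dt,\qquad \|\nu_t\|\ge D\max_{k<t}\|p_k\| . \tag{6}$$

## A Gaussian tools

**Min-max comparison** [18; 19, Theorem 3]. Let the matrix $G$ and the vectors $g,\gamma$ have independent standard Gaussian entries. For $x,z$ ranging over compact sets and $\psi$ continuous, put
$$\mathsf P=\min_x\max_z\{x^\top Gz+\psi(x,z)\},\qquad \mathsf P'=\min_x\max_z\{\|z\|g^\top x+\|x\|\gamma^\top z+\psi(x,z)\}.$$
Then $\mathbb P(\mathsf P<c)\le2\mathbb P(\mathsf P'\le c)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\mathsf P>c)\le2\mathbb P(\mathsf P'\ge c)$.

**Singular values** [20]. For $n\ge m$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.

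**Lemma 1.** *There is $\delta_0=\delta_0(\alpha)>0$ with the following property. Let*
$$\mathcal K=\{\nu\in\mathbb R^L:\|\nu\|=1,\ \|\nu\|_1\le\delta_0\sqrt D\},$$
*let $\gamma\sim\mathcal N(0,I_L)$, and let $X_1$ consist of the first $\lfloor D/2\rfloor$ rows of $X$. Then w.h.p. every $\nu\in\mathcal K$ satisfies $|\gamma^\top\nu|\le\sqrt D/100$ and $\|X_1\nu\|\ge1/2$.*

*Proof.* For any $K>0$, we have $|\gamma^\top\nu|\le K\delta_0\sqrt D+\bigl(\sum_l(|\gamma_l|-K)_+^2\bigr)^{1/2}$. Choosing $K$ large and then $\delta_0$ small gives the first bound. For the second, apply the comparison with $z$ on the unit sphere. The auxiliary value for $\sqrt D\min_{\mathcal K}\|X_1\nu\|$ is w.h.p. at least $(1/\sqrt2-1/100-o(1))\sqrt D$. ∎

## B Proof of Theorem 1

### B.1 Nondegeneracy

For $k<t_c$ we have $a_k\ge0$, so $0<U_k\le Ce^{\zeta_k}$. By induction, $U_k$, $a_{k+1}$ and their derivatives grow at most exponentially in $\zeta$. Hence they have all moments, and Gaussian integration by parts applies. Since $\partial_kU_k=U_k$ and $\alpha\mathbb EU_k=h$, equation (3) can be written
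$$\Delta_k:=Q_k-Q_{k+1}=\xi_k+\alpha\sum_{j\le k}\mathbb E[\partial_jU_k]\,Q_j . \tag{7}$$

Let $\sigma_k$ be the $L^2$ distance from $Q_k$ to the span of the earlier $Q_j$, so that $\sigma_0=\beta$. Given the past, $\zeta_k$ has variance $\sigma_k^2$ and $a_k$ is determined. Thus $U_k=\tilde Ue^{\sigma_kZ-\sigma_k^2/2}$, where $\tilde U$ depends only on the past, $\mathbb E\tilde U=h/\alpha$, and $Z$ is independent of the past.

The squared distance from $U_k$ to the span of the earlier $U_j$ is therefore at least $(h/\alpha)^2(e^{\sigma_k^2}-1)$. The corresponding quantity for $\xi_k$ is $\alpha$ times as large. By (4),
$$\sigma_{k+1}^2\ge\frac{h^2}{\alpha}\bigl(e^{\sigma_k^2}-1\bigr).$$
This proves $\mathbb EQ_t^2\ge b_t$ for $t\le t_c$. It also shows that all Gram matrices of the $Q_j$ and of the $U_j$ are invertible.

### B.2 Entrywise approximation up to $t_c$

The finite system is $s_k=X^\top q_k$, $q_{k+1}=q_k-Xu_k$. Call an error *negligible* if, for all $\epsilon,K>0$ and large $D$, it is at most $D^{-1/2+\epsilon}$ with probability at least $1-D^{-K}$.

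We claim that the vectors $q_0,s_0,u_0,q_1,\dots$ agree entrywise, up to negligible errors, with i.i.d. copies of the scalar processes. We prove this by induction in the order listed, starting from $q_0=-\beta w$.

The scalar variables have all moments. So the induction hypothesis implies that all entries are at most $D^\epsilon$ with probability at least $1-D^{-K}$, and that normalized inner products differ negligibly from their limits. By B.1, regression coefficients also differ negligibly from their limits.

We use the standard conditioning fact [16, 17]. Given $w$ and the products revealed so far, the part of $X$ orthogonal to all left and right query vectors is a fresh Gaussian matrix. Below, $z$ is a standard Gaussian vector independent of the past, on an enlarged probability space.

*From $q_k$ to $s_k$, for $k\le t_c$.* Write $Q_k=\sum_{j<k}c_jQ_j+Q^\perp$ with $Q^\perp$ orthogonal to the earlier $Q_j$. Let $q^\perp$ be the analogous residual of $q_k$. Let $M=[u_0,\dots,u_{k-1}]$, and let $P$ project onto its range. Then
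$$X^\top q^\perp=M(M^\top M)^{-1}(XM)^\top q^\perp+|q^\perp|(I-P)z .$$
The entries of $Pz$ are negligible. The matrix $M^\top M/D$ approximates $(\mathbb E\xi_i\xi_j)$. By (7), $(Xu_j)^\top q^\perp/D$ approximates $\mathbb E\Delta_jQ^\perp=\mathbb E\xi_jQ^\perp$.

So the coefficient of $u_i$ approximates the coefficient of $\xi_i$ in $Q^\perp$, which is $-R_{ki}+\sum_{i<j<k}c_jR_{ji}$. Adding $\sum_jc_js_j$, we find that the entries of $s_k$ approximate copies of
$$\sum_{j<k}c_j\zeta_j+\sigma_kZ-\sum_{i<k}R_{ki}U_i=S_k .$$

*From $s_k$ to $u_k$, for $k<t_c$.* The variable $e^{S_k}\le e^{\zeta_k}$ has all moments. Exponentiating and normalizing therefore preserve negligible errors. The earlier estimate tokens change the normalized denominator by only $k/L$.

*From $u_k$ to $q_{k+1}$.* Write $U_k=\sum_{j<k}c_jU_j+U^\perp$ in the same way, and now let $M=[q_0,\dots,q_k]$. Then
$$Xu^\perp=M(M^\top M)^{-1}(X^\top M)^\top u^\perp+D^{-1/2}\|u^\perp\|(I-P)z .$$
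For $j\le k$, the variable $a_j$ is orthogonal to $U^\perp$. Hence $s_j^\top u^\perp/D$ approximates
$$\alpha\,\mathbb E\zeta_jU^\perp=\alpha\sum_{i\le k}\mathbb E[Q_jQ_i]\,\mathbb E\partial_iU^\perp .$$
So the coefficient of $q_i$ approximates $\alpha\mathbb E\partial_iU^\perp$. Adding $\sum_jc_jXu_j$ gives (7) with $\xi_k=\sum_jc_j\xi_j+\sqrt\alpha\|U^\perp\|Z$. This completes the induction.

It follows that $|q_t|^2-\mathbb EQ_t^2$ is negligible for $t\le t_c$. The bound $|q_t|\le|q_0|+th\sqrt D\|X\|$ controls the exceptional event, so the expectations converge.

### B.3 Collapse

Let $k=t_c<\infty$, and choose $j$ with $R_{kj}<0$. For $x>0$, consider the event that $\zeta_j\in[x,x+1]$ and $\zeta_i\in[0,1]$ for all other $i\le k$. By nondegeneracy, its probability is at least $e^{-C(1+x^2)}$.

On this event $U_i\le C$ for all $i<k$ other than $j$. Hence $a_j\le C$ and $U_j\ge ce^x$, which gives $S_k\ge c'e^x-C$. Letting $x\to\infty$ shows that $\mathbb Ee^{S_k}=\infty$.

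By B.2 and truncation, $L^{-1}\sum_le^{s_{k,l}}\to\infty$ in probability. For any fixed $K>0$, tokens with score at most $K$ therefore receive vanishing total attention. The remaining tokens number at most $(\mathbb P(S_k\ge K)+o(1))L$. Cauchy–Schwarz, followed by $K\to\infty$, gives $D\|p_k\|^2\to\infty$ in probability.

For $t>k$, (6) now shows that $\|\nu_t\|/\sqrt D\to\infty$ and that $\nu_t/\|\nu_t\|\in\mathcal K$ w.h.p. By Lemma 1, $|\hat w_t|\ge\eta\|\nu_t\|/(2\sqrt D)\to\infty$ in probability. Thus $\mathcal E_t=\infty$. ∎

## C Proof of Theorem 2

**(i)** Condition on the parameters and on $\hat w_0$. Example tokens contribute values $V_{31}x_l+V_{32}y_l$, and estimate tokens contribute $V_{34}$. Let $P$ project onto the orthogonal complement of $\hat w_0,V_{32},V_{34}$. Set $v=Pw$ and $B=PV_{31}X$. Attention weights are nonnegative, so for every $t$,
$$\|\hat w_t-w\|^2\ge\inf_{\nu\ge0}\|v-B\nu\|^2 .$$

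For $\epsilon>0$, let $\nu$ minimize $\|v-B\nu\|^2+\epsilon\|\nu\|^2$ over $\nu\ge0$, and let $J$ be its support. The optimality conditions show that the minimum equals $\|v\|^2-v^\top B\nu$, and that
$$B\nu=B_J(B_J^\top B_J+\epsilon I)^{-1}B_J^\top v .$$
The map $v\mapsto B\nu$ is Lipschitz, with divergence at most $|J|$ almost everywhere. Gaussian integration by parts gives $\mathbb Ev^\top B\nu\le\mathbb E|J|$.

An index $l$ can belong to $J$ only if the $l$-th column of $B$ has positive inner product with the residual of the problem without that column. The column is symmetric and independent of this residual, so $\mathbb P(l\in J)\le1/2$. The expected minimum is therefore at least $D-3-L/2$. Let $\epsilon\downarrow0$.

**(ii)** Fix $\kappa'<\kappa$, and let $p$ range over probability vectors. The auxiliary problem for $\min_p\sqrt D\|Xp\|$ is $\min_p\{\|g\|\|p\|+\gamma^\top p\}$, with $g\in\mathbb R^D$ and $\gamma\in\mathbb R^L$. W.h.p., for all $p$,
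$$\|g\|\|p\|+\gamma^\top p\ge\kappa'+\|p\|\bigl(\|g\|-\|(\kappa'-\gamma)_+\|\bigr)>\kappa' .$$
By (6), $|\hat w_t|\ge\eta\kappa'\sum_{k<t}\|p_k\|_1$ w.h.p. If $t\le t_c$, then $\|p_k\|_1\to1$ for $k<t$ by B.2, and the claim follows from $|w|\to1$. If $t>t_c$, then $\mathcal E_t=\infty$. ∎

## D Proof of Theorem 3

### D.1 The function $\Phi$

We first show that
$$\Phi(\rho)=\min\{\log\mathbb Ee^{\rho Z-b}:\ \alpha\mathbb Eb^2\le\rho^2\}, \tag{8}$$
where $b$ is any random variable defined jointly with $Z$. Write $a=a_\rho$, so that $e^{\rho Z-a}=a/\mu$. Convexity of the exponential and Cauchy–Schwarz give
$$\mathbb Ee^{\rho Z-b}\ge\mathbb Ee^{\rho Z-a}+\mu^{-1}\mathbb E[a(a-b)]\ge\mathbb Ee^{\rho Z-a}.$$

The problem (8) is jointly convex in $(\rho,b)$, so $\Phi$ is convex. Jensen's inequality and the choice $b=\rho/\sqrt\alpha$ give
$$-\rho/\sqrt\alpha\le\Phi(\rho)\le\rho^2/2-\rho/\sqrt\alpha .$$
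Thus $\Phi$ is continuous at zero and negative for small $\rho>0$.

For any probability density $\pi$, we have $\log\mathbb Ee^S\ge\mathbb E\pi S-\mathbb E\pi\log\pi$. Taking $\pi=Z_+/\mathbb EZ_+$ yields
$$\Phi(\rho)\ge\frac{\rho}{\mathbb EZ_+}\Bigl(\frac12-\frac1{\sqrt{2\alpha}}\Bigr)-C .$$
For $\alpha>2$ this tends to infinity, so a minimizer $r>0$ exists.

If $r'$ is another minimizer, strict convexity of the exponential forces $rZ-a_r=r'Z-a_{r'}$. Both $a_r$ and $a_{r'}$ vanish as $Z\to-\infty$, so $r=r'$. We write $f_*=\Phi(r)$.

Now let $a=a_r$. Rescaling $(r,a)$ preserves the constraint in (8), so $\mathbb E[a(rZ-a)]=0$, that is, $\mathbb EaZ=r/\alpha$. Since $da/dZ=ra/(1+a)$, integration by parts gives $\alpha\mathbb E[a/(1+a)]=1$. Jensen's inequality then gives $\mathbb Ea\ge1/(\alpha-1)$. The bound on $r^2$ follows from
$$r^2/\alpha=\mathbb Ea^2\ge(\mathbb Ea)^2+(\mathbb EaZ)^2 .$$

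### D.2 The fixed point

Let $F(q)=\log\bigl(L^{-1}\sum_le^{x_l^\top q}\bigr)$. For invertible $A$, fixed points of (1) correspond exactly to stationary points of $F$. So the following lemma proves part (i).

**Lemma 2.** *Let $\alpha>2$. W.h.p. $F$ has a unique stationary point $q_*$, and*
$$F(q)-F(q_*)\ge c\min\{1,|q-q_*|^2\}\quad\text{for all }q, \tag{9}$$
*where $c=c(\alpha)>0$. Moreover, $|q_*|\to r$ and $F(q_*)\to f_*$ in probability.*

*Proof.* We have $F(q)=\max_p\{q^\top Xp-\sum_lp_l\log(Lp_l)\}$, with $p$ ranging over probability vectors. In the auxiliary problem, the best direction of $q$ is $-g$ for every $p$. Its value on the sphere $|q|=\rho$ is therefore
$$\Phi_D(\rho)=\max_p\Bigl\{\rho\gamma^\top p-\rho\|g\|\|p\|-\sum_lp_l\log(Lp_l)\Bigr\}.$$

For $\rho>0$, put $v_l=a_\rho(\gamma_l)$ and $\theta=\rho\|g\|/\|v\|$, so that $\theta\to1$. The inequality $\rho\|g\|\|p\|\ge\theta v^\top p$ gives
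$$\Phi_D(\rho)\le\log\Bigl(L^{-1}\sum_le^{\rho\gamma_l-\theta v_l}\Bigr)\to\Phi(\rho).$$
The choice $p_l\propto v_l\propto e^{\rho\gamma_l-v_l}$ gives the matching lower bound. By convexity, $\Phi_D\to\Phi$ uniformly on $[0,r+1]$, in probability.

The two-sided comparison shows that the minimum of $F$ on the ball $|q|\le r+1$ tends to $f_*$. The one-sided comparison shows that its minimum on the part of this ball with $\bigl||q|-r\bigr|\ge\epsilon$ stays above $f_*$ by a positive constant. Hence the minimizer $q_*$ is interior and $|q_*|\to r$. It is the only stationary point, because $e^F$ is strictly convex.

It remains to prove (9). By the singular value bound and a union bound, there are $\epsilon,c>0$ such that w.h.p.
$$\sum_{l\in J}(x_l^\top d)^2\ge c\|d\|^2\quad\text{for all }d\text{ and all }J\text{ with }|J|\ge(1-\epsilon)L .$$
Let $|d|\le1$. Since $\|X\|\le C$, Markov's inequality provides such a set $J$ on which $x_l^\top q_*$ and $x_l^\top d$ are bounded by a constant. Stationarity gives
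$$e^{F(q_*+d)}-e^{F(q_*)}=\frac1L\sum_le^{x_l^\top q_*}\bigl(e^{x_l^\top d}-1-x_l^\top d\bigr)\ge c'|d|^2 .$$
As $F(q_*)\le F(0)=0$, this proves (9) for $|d|\le1$. Convexity gives the rest. ∎

### D.3 The temperature bound

Given $w$, the initial scores are i.i.d. Gaussian, so $D\|p_0\|^2\to e^{\beta^2}/\alpha$. Suppose that $2\sqrt\alpha\,te^{-\beta^2/2}\le\delta_0$. Then (6) shows that $\nu_t/\|\nu_t\|\in\mathcal K$ w.h.p.

Express $w$ in the left singular basis of $A$, and $X$ in the right singular basis. This preserves their joint law and makes $A$ diagonal, with decreasing entries. Split the coordinates after position $\lfloor D/2\rfloor$, and let $\theta$ be the singular value at that position.

If $|\hat w_t-w|^2\le1/4$, then w.h.p. Lemma 1 gives
$$2\sqrt D\ge\|\hat w_t\|\ge\theta\|X_1\nu_t\|\ge\theta\|\nu_t\|/2 .$$
For the second block, the vector $X_2^\top A_2w_2$ has i.i.d. Gaussian entries given $w$, with variance at most $\theta^2$ w.h.p. By Lemma 1,
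$$|w_2^\top A_2X_2\nu_t|\le\theta\sqrt D\|\nu_t\|/100\le D/25 .$$
Hence $|\hat w_t-w|^2\ge1/2-2/25-o(1)$, a contradiction. The event in part (ii) therefore has vanishing probability unless $\beta^2<2\log t+2\log(2\sqrt\alpha/\delta_0)$. ∎

## E Proof of Theorem 4

### E.1 Preliminaries

Let $k<t_c$. Write $\pi_k=\alpha U_k/h$, which has mean one, and $\bar a_k=\mathbb Ea_k\ge0$.

By (4), $\|Q_k\|^2=m_k^2+\alpha\|a_k\|^2$. Combining this with (8) and $S_k\le\zeta_k$ gives
$$\sqrt\alpha\|a_k\|\le\|Q_k\|,\qquad \max\{f_*,-\|Q_k\|\}\le\Phi(\|Q_k\|)\le f_k\le\tfrac12\|Q_k\|^2, \tag{10}$$
$$\mathbb E\pi_k^n\le\exp\bigl(\tfrac12n^2\|Q_k\|^2+n\|Q_k\|\bigr)\qquad(n\ge1). \tag{11}$$
Passing to the limit in $(Xu_k)^\top q_j=u_k^\top s_j$ gives
$$\mathbb E\Delta_kQ_j=h\,\mathbb E\pi_kS_j\qquad(j\le t_c). \tag{12}$$

In (7), the sum $\sum_j\mathbb E[\partial_jU_k]Q_j$ has the same norm as the projection of $U_k$ onto the span of the $\zeta_j$. For a standard Gaussian $Z$ in that span, Hölder's inequality gives
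$$\mathbb EU_kZ\le2\|U_k\|_{L^{4/3}}\le2\bigl(\mathbb EU_k\cdot\|U_k\|\bigr)^{1/2}.$$
Since $h/\alpha\le\|U_k\|$, we obtain
$$\|\Delta_k\|\le\sqrt\alpha\|U_k\|+2\sqrt{\alpha h\|U_k\|}\le C\|U_k\| . \tag{13}$$

Finally, $q_{k+1}=q_k-\|p_k\|_1hD\nabla F(q_k)$, with $\|p_k\|_1\to1$ and $F(q_k)\to f_k$. Expand $|q_{k+1}-q_*|^2$ and use convexity of $F$. For $m\le n\le t_c$, this gives
$$|q_n-q_*|^2+2h\sum_{k=m}^{n-1}(f_k-f_*)\le|q_m-q_*|^2+\sum_{k=m}^{n-1}\|\Delta_k\|^2+o_{\mathbb P}(1), \tag{14}$$
where the last term vanishes in probability as $D\to\infty$.

### E.2 Lower bounds

**Lemma 3.** *If $t<t_c$, then $\|Q_t\|\ge c(\alpha)\min\{1,\beta\}$.*

*Proof.* For $k<t$ we have $a_{k+1}\ge U_k$. By (10) and (13), $\|\Delta_k\|\le C\|Q_{k+1}\|$. Hence $\|Q_k\|\le C_1\|Q_{k+1}\|$ for some $C_1\ge1$.

Next, $\bar a_{k+1}-\bar a_k$ is the limit of $L^{-1}\mathbf 1^\top X^\top Xu_k$. Since $\|X\mathbf 1\|^2/L\to1$ and $\|X\|\le1+\sqrt\alpha+o(1)$,
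$$\bar a_{k+1}-\bar a_k\ge\frac h\alpha\Bigl(1-(1+\sqrt\alpha)\|\pi_k-1\|\Bigr).$$
By (11) and (13), there is $\epsilon_0(\alpha)>0$ such that $\|Q_k\|\le\epsilon_0$ implies
$$\bar a_{k+1}-\bar a_k\ge\frac h{2\alpha}\ge c\|\Delta_k\| .$$

Let $\epsilon=\min\{\beta,\epsilon_0/C_1\}$, and suppose that $\|Q_t\|<\epsilon$. Let $m<t$ be the last index with $\|Q_m\|\ge\epsilon$. Then $\|Q_k\|\le\epsilon_0$ for $m\le k\le t$. Summing the last display gives
$$\|Q_t\|\ge\bar a_t\ge\bar a_t-\bar a_m\ge c(\epsilon-\|Q_t\|),$$
which proves the lemma. ∎

Consider parameters, depending on $t\to\infty$, for which $\mathcal E_{t+1}<\infty$ and $\mathcal E_t\to0$. Then $t<t_c$, and Lemma 3 forces $\beta\to\infty$.

If $b_1\ge b_0$ in Theorem 1, then $\mathcal E_t\ge1$. Therefore
$$h^2<\frac{\alpha\beta^2}{e^{\beta^2}-1}\to0 . \tag{15}$$

Jensen's inequality and (10) give
$$\mathbb E\pi_kS_k\le\log\mathbb Ee^{2S_k}-f_k\le2\|Q_k\|^2+\|Q_k\| .$$
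By (12) with $j=k$ and Cauchy–Schwarz, $\|Q_{k+1}\|\ge(1-2h)\|Q_k\|-h$. Iterating gives $\|Q_t\|+\frac12\ge(1-2h)^t\beta$. Since $\|Q_t\|/\beta\to0$, it follows that $ht\to\infty$. Together with (15), this yields
$$\beta^2\le(2+o(1))\log t . \tag{16}$$
Lemma 3 and (16) prove the lower bound on $\mathcal E_t^{\rm opt}$.

For the sharp constant, fix $\epsilon\in(0,r/2)$. Suppose that, along a sequence $t\to\infty$,
$$\max_{t\le k\le2t}\mathcal E_k\le\frac{(r-2\epsilon)^2}{2\log t}.$$
Then $2t\le t_c$. By (16), $\|Q_k\|\le r-\epsilon$ on this window when $t$ is large. For $t\le k<2t$, (10) gives $f_k-f_*\ge c_\epsilon>0$, while (11) and (13) give $\|\Delta_k\|\le Ch$. Now (14) implies
$$2c_\epsilon ht\le4r^2+Ch^2t .$$
This is impossible, because $h\to0$ and $ht\to\infty$.

### E.3 Upper bound

Fix $\epsilon\in(0,1)$ and choose
$$\beta^2=\frac{2\log t}{1+\epsilon},\qquad h=\frac{\beta^3}{t},\qquad \delta=\beta^{-4}.$$
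Constants below depend only on $\alpha$ and $\epsilon$, and $t$ is large.

Call $n\le2t$ *admissible* if $N_{kj}\ge0$ for all $1\le j<k<n$. This is vacuous for $n\le2$. For admissible $n$, equations (3) and (5), with $a_0=0$, give $t_c>n$ and
$$a_{k+1}\ge(1-h)a_k+U_k\qquad(k<n). \tag{17}$$

Define
$$\Omega_k=\Bigl\{\max_{0\le j\le k}|\zeta_j|\le\beta^7,\ \max_{1\le j\le k}|\zeta_j-\zeta_{j-1}|\le\delta\Bigr\},\qquad Y_k=\max_{\Omega_k}U_k,\qquad d_k=f_k-f_{k+1}.$$
The next lemma shows that, after the first step, a typical example never receives enough attention to overshoot.

**Lemma 4.** *If $n$ is admissible, then for $1\le k\le n$,*
$$\|Q_k\|^2\le C\beta^3,\qquad \mathbb P(\Omega_k^c)\le e^{-\beta^{10}},\qquad \frac h{2\alpha}\le Y_k\le\frac12 .$$
*Moreover, $\sum_{k<n}\|\Delta_k\|^2\le C/\beta$.*

*Proof.* **The first step.** We have $\|U_0\|=(h/\alpha)e^{\beta^2/2}=\beta^3e^{-\epsilon\beta^2/2}/\alpha$. So (13) gives $\|\Delta_0\|\le e^{-\epsilon\beta^2/4}$.

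Also $e^{-d_0}=\mathbb E[\pi_0e^{\zeta_1-\zeta_0-U_0}]$. Under the measure with density $\pi_0$, the variable $U_0$ has the law of $(\beta^3/\alpha)e^{\beta Z-\epsilon\beta^2/2}$. Under the same measure, $\zeta_1-\zeta_0$ is Gaussian, with mean at most $\beta\|\Delta_0\|$ in absolute value and standard deviation $\|\Delta_0\|$. Both variables tend to zero in probability as $t\to\infty$, so $d_0\le1/4$.

**Induction.** Let $0\le k<n$, and suppose that the three bounds hold at all indices $1\le j\le k$. By (11) and Cauchy–Schwarz, $\mathbb E[(U_j+U_j^2)1_{\Omega_j^c}]\le h^3$. Thus $\alpha\|U_j\|^2\le hY_j+h^2$, and (13) gives
$$\|\Delta_j\|^2\le hY_j+Ch^{5/4}\le h(Y_j+\delta)\le h\qquad(1\le j\le k). \tag{18}$$
Jensen's inequality and (12) then give
$$d_j\le\mathbb E\pi_j(S_j-S_{j+1})=\|\Delta_j\|^2/h\le Y_j+\delta\qquad(1\le j\le k). \tag{19}$$

Since $\mathbb E\pi_jS_j\ge f_j\ge f_*$, equation (12) also gives
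$$\|Q_{j+1}\|^2\le\|Q_j\|^2+2h|f_*|+\|\Delta_j\|^2 .$$
Summing yields $\|Q_{k+1}\|^2\le\beta^2+1+2\beta^3(2|f_*|+1)$. This is the first bound, with a constant independent of $k$.

Every increment of $\zeta$ up to index $k+1$ has standard deviation at most $e^{-\epsilon\beta^2/4}$. A Gaussian union bound gives $\mathbb P(\Omega_{k+1}^c)\le Cte^{-c\beta^{11}}\le e^{-\beta^{10}}$. It follows that $Y_{k+1}\ge\mathbb E[U_{k+1}1_{\Omega_{k+1}}]\ge h/(2\alpha)$.

It remains to show that $Y_{k+1}\le1/2$. Consider a point of $\Omega_{k+1}$ where $U_{k+1}$ is maximal. At this point $ha_k\le\delta$, since otherwise (17) would give
$$U_{k+1}\le\frac h\alpha\exp\Bigl(\beta^7-f_*-\frac\delta{2h}\Bigr)<\frac h{2\alpha}.$$
Using (17) again, at this point,
$$Y_{k+1}=U_k\exp(\zeta_{k+1}-\zeta_k-a_{k+1}+a_k+d_k)\le U_ke^{-U_k}e^{d_k+2\delta}.$$
The same argument applies at every earlier index. The function $xe^{-x}$ is at most $1/e$ and increases on $[0,1]$. Together with (19), this gives
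$$Y_{j+1}\le e^{-1+d_j+2\delta}\qquad(0\le j\le k), \tag{20}$$
$$Y_{j+1}\le Y_je^{-Y_j+d_j+2\delta}\le Y_je^{3\delta}\qquad(1\le j\le k). \tag{21}$$

Let $m\le k$ be the last index with $d_m\le1/4$, which exists because $d_0\le1/4$. By (10), $(k-m)/4\le f_{m+1}-f_{k+1}\le C\beta^3$. Apply (20) at $m$ and (21) afterwards:
$$Y_{k+1}\le\exp\bigl(-\tfrac34+2\delta+C\delta\beta^3\bigr)\le\tfrac12 .$$
The last inequality holds because $e^{-3/4}<1/2$ and $\delta\beta^3\to0$. This completes the induction.

**The sum.** Take logarithms in the first inequality of (21) and sum:
$$\sum_{k=1}^{n-1}Y_k\le\log(Y_1/Y_n)+f_1-f_n+2\delta n\le C\beta^3+4\delta t .$$
By (18), $\sum_{k<n}\|\Delta_k\|^2\le\|\Delta_0\|^2+h(C\beta^3+6\delta t)\le C/\beta$. ∎

**Lemma 5.** *If $2\le n<2t$ is admissible, then so is $n+1$.*

*Proof.* Fix $1\le j<n$ and let $G_k=\partial_ja_k$. Then $N_{nj}=\alpha\mathbb E[U_nG_n]$. We have $G_k=0$ for $k\le j$ and $G_{j+1}=U_j$. For $j<k<n$, differentiating (3) gives
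$$G_{k+1}=(1-h-U_k)G_k+\sum_{j<i<k}N_{ki}G_i . \tag{22}$$

**Contribution of $\Omega_n$.** On $\Omega_n$, all coefficients in (22) are nonnegative by Lemma 4. Therefore
$$G_n\ge U_j\prod_{j<k<n}(1-h-U_k)\ge U_j\exp\Bigl(-2\sum_{k<n}(h+U_k)\Bigr)>0 .$$
The sum has mean at most $C\beta^3$. By (10), $\|S_k\|\le C\beta^{3/2}$ and $f_k\le C\beta^3$ for $k\le n$. So Markov's inequality gives a subset of $\Omega_n$ of probability at least $1/2$ on which the sum is at most $C\beta^3$ and $U_j,U_n\ge e^{-C\beta^3}$. Hence
$$\mathbb E[U_nG_n1_{\Omega_n}]\ge e^{-C\beta^3}. \tag{23}$$

**Contribution of $\Omega_n^c$.** Taking expectations in (3) gives
$$\bar a_{k+1}\ge(1-h)\bar a_k+\sum_{j<i<k}N_{ki}\bar a_i .$$
Also $|1-h-U_k|\le(1-h)\max\{1,2U_k\}$. Induction in (22) therefore yields the pointwise bound
$$|G_n|\le U_j\,\frac{\bar a_n}{\bar a_{j+1}}\prod_{j<k<n}\max\{1,2U_k\}.$$
Here $\bar a_n\le C\beta^{3/2}$ and $\bar a_{j+1}\ge h/\alpha$, so their ratio is at most $e^{C\beta^2}$.

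Let $H=|f_*|+\max_{k\le n}|\zeta_k|$, so that $2U_k\le e^{H-a_k}$. Split the indices into $O(\beta^3)$ consecutive blocks of length at most $1/(2h)$. In a given block, let $k$ be the last index with $2U_k>1$, if there is one. Then $a_k<H$. By (17), $a_k$ is at least half the sum of the earlier $U_i$ in the block.

Since $\max\{1,2x\}\le e^x$ for $x\ge0$, the earlier indices contribute at most $e^{2H}$ to the product. The index $k$ contributes at most $e^H$. Multiplying over the blocks gives
$$|U_nG_n|\le e^{C\beta^3(1+H)}.$$
Each $\zeta_k$ has variance at most $C\beta^3$, so $\|U_nG_n\|\le e^{C\beta^9}$. By Cauchy–Schwarz,
$$\bigl|\mathbb E[U_nG_n1_{\Omega_n^c}]\bigr|\le e^{C\beta^9-\beta^{10}/2}.$$
This is smaller than the bound in (23), so $N_{nj}>0$. ∎

By Lemma 5, the horizon $2t$ is admissible, and in particular $t_c>2t$. Apply (14) from $0$ to $t$. Since $ht=\beta^3$, Lemma 4 gives
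$$2\beta^3\min_{m<t}(f_m-f_*)\le(\beta+r)^2+C/\beta .$$
So some $m<t$ has $f_m-f_*\le C/\beta$. By (9), $|q_m-q_*|^2\le C/\beta$ w.h.p.

Applying (14) from this $m$ gives $|q_k-q_*|^2\le C/\beta$ w.h.p. for all $m\le k\le2t$. Since $|q_*|\to r$, we conclude that
$$\max_{t\le k\le2t}\mathcal E_k\le\frac{(r+C\beta^{-1/2})^2}{\beta^2}=\bigl(1+\epsilon+o(1)\bigr)\frac{r^2}{2\log t}.$$
As $\epsilon$ was arbitrary, this matches the lower bound of E.2. The inequality $\mathcal E_t^{\rm opt}\le\mathcal E_t^{\rm hold}$ follows from the definitions, and Theorem 4 is proved. ∎
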